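# Discretization Complexity of Semi-infinite Programs with Existence Constraints and a Convex Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many discretization points are needed to solve existence-constrained semi-infinite programs with $n$ upper-level variables, a smooth constraint function, and a convex lower-level program in $r$ variables. For $1\le r<n$, we construct an instance on which every discretization with optimality gap $\varepsilon$ has at least $\varepsilon^{-\beta+o(1)}$ points, where $\beta=n-(n-r)2^{-r-1}$. The instance has a cubic constraint function, a Lipschitz objective, and a countable compact medial-level set derived from number fields. For $r=1$, the exponent is $(3n+1)/4$. We prove that this exponent also bounds the number of iterations that each bounding procedure of Djelassi and Mitsos spends at a given constraint tolerance, provided that $n\in\{2,3\}$ or the data are semialgebraic. Hence, for calm problems with one lower-level variable, the worst-case exponent of optimal discretization is exactly $7/4$ for $n=2$ and $5/2$ for $n=3$. For every $n\ge2$, a polynomial instance attains the iteration bound if ties in the subproblems are broken unfavorably.

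**Keywords** Semi-infinite programming · Adjustable robust optimization · Discretization · Complexity · Incidence geometry

**Mathematics Subject Classification** 90C34 · 90C26 · 90C60 · 52C10

## 1 Introduction

An existence-constrained semi-infinite program (ESIP) asks for a best design $\mathbf x$ such that every scenario $\mathbf y$ admits a recourse action $\mathbf z$ satisfying a constraint. Without the recourse action, it is a regular semi-infinite program (SIP). ESIPs arise in flexible process design [2] and adjustable robust optimization [3], and they include min-max-min programs [4].

Djelassi and Mitsos [1] solve ESIPs globally by adapting discretization methods for SIPs [5–7]. As in column-and-constraint generation [8], their subproblems contain one copy of the lower-level variables for each discretization point. They prove finite termination without a rate, and they point out that large discretizations threaten the tractability of the subproblems. This raises the question of how many points their procedures generate, and whether a better selection rule could do with fewer.

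Rates are known for SIPs. Still [9] bounds the error in terms of the mesh size, and Seidel and Küfer [10] obtain local quadratic convergence with an additional constraint. A packing argument shows that $O(\delta^{-n})$ iterations reduce the constraint violation to $\delta$, where $n$ is the number of upper-level variables [11,12]. This argument also applies to ESIPs with Lipschitz data. For smooth SIPs, the reasoning behind Dudley's approximation theorem [13] lowers the exponent to $n/2$ (Remark 4.1).

Here, we show that a single convex recourse variable destroys about half of this improvement. We assume a smooth constraint function and a convex lower-level program in $r$ variables, and we obtain the following results.

- For $1\le r<n$, there is an instance with a Lipschitz objective and a countable compact scenario set on which *every* discretization has exponent at least $n-(n-r)2^{-r-1}$ (Theorem 3.1).
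- For $r=1$, each of the two bounding procedures of [1] has exponent at most $(3n+1)/4$ if $n\in\{2,3\}$ or the data are definable in an o-minimal structure (Theorem 4.1).
- For $r=1$ and every $n\ge2$, a polynomial instance attains this iteration bound under unfavorable tie-breaking (Proposition 3.1).

The exponents come from incidence geometry. With one recourse variable, a discretization point may exclude only a thin slab around the current iterate. Cohen et al. [14] prove that a square holds at most $\delta^{-3/2-o(1)}$ points, each with a line through it, if every point has distance at least $\delta$ from all the other lines. Pohoata [16], building on Hunter et al. [15], shows that this exponent is sharp by using traces and norms in totally real number fields.

Our lower bound extends Pohoata's construction to flats of any codimension by means of a digit expansion. Our upper bound needs a version of the theorem in [14] for hyperplanes, in which a point only avoids the *earlier* slabs. We prove it following the scheme of [14].

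Section 2 collects definitions and assumptions. Lower bounds are derived in Sect. 3 and upper bounds in Sect. 4. Section 5 lists the cases that remain open.

## 2 Preliminaries

### 2.1 Definitions

**Definition 2.1** (*Notation*) Vectors are bold, sets are calligraphic, and $\|\cdot\|$ is the Euclidean norm. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that is independent of all tolerances and scales. The term $o(1)$ refers to a vanishing tolerance on a fixed instance.

**Definition 2.2** (*ESIP and subproblems*) For $\mathbf x\in\mathbb R^n$ and $\mathbf z\in\mathbb R^r$, we consider

$$
f^*=\min_{\mathbf x\in\mathcal X}f(\mathbf x)\quad\text{s.t.}\quad\forall\mathbf y\in\mathcal Y\ \big[\exists\mathbf z\in\mathcal Z(\mathbf y):g(\mathbf x,\mathbf y,\mathbf z)\le0\big].\tag{ESIP}
$$

The lower-level and medial-level values are

$$
g^\diamond(\mathbf x,\mathbf y)=\min_{\mathbf z\in\mathcal Z(\mathbf y)}g(\mathbf x,\mathbf y,\mathbf z),\qquad g^*(\mathbf x)=\sup_{\mathbf y\in\mathcal Y}g^\diamond(\mathbf x,\mathbf y).
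$$

A discretization is a finite set $\mathcal Y'\subseteq\mathcal Y$. It defines the lower bounding program

$$
f^{LBP,*}=\min_{\mathbf x\in\mathcal X}f(\mathbf x)\quad\text{s.t.}\quad g^\diamond(\mathbf x,\mathbf y)\le0\quad\forall\mathbf y\in\mathcal Y'.\tag{LBP}
$$

The upper bounding program (UBP) has the right-hand side $-\varepsilon^g<0$ in place of $0$.

An iteration of the lower or upper bounding procedure of [1] solves (LBP) or (UBP) with a tolerance $\varepsilon^{NLP}$, yielding a feasible point $\bar{\mathbf x}$ of that program. It then solves the medial-level program with a tolerance $\varepsilon^{MMP}$, yielding $\bar{\mathbf y}\in\mathcal Y$ and a number $g^+$ with

$$
g^+-\varepsilon^{MMP}\le g^\diamond(\bar{\mathbf x},\bar{\mathbf y})\le g^*(\bar{\mathbf x})\le g^+ .
$$

If $g^+>0$, the point $\bar{\mathbf y}$ is added to the discretization.

**Definition 2.3** (*Complexity measures*) Let $N(\varepsilon)$ be the least size of a discretization with $f^{LBP,*}\ge f^*-\varepsilon$. A *$\delta$-run* at level $\bar g\in\mathbb R$ is a finite sequence $(\mathbf x^i,\mathbf y^i)$ in $\mathcal X\times\mathcal Y$ with

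$$
g^\diamond(\mathbf x^i,\mathbf y^i)-\bar g\ge\max\Big\{\delta,\frac{g^*(\mathbf x^i)-\bar g}{2}\Big\},\qquad g^\diamond(\mathbf x^j,\mathbf y^i)\le\bar g\quad\text{for }i<j .
$$

Let $K(\delta)$ be the greatest length of a $\delta$-run at any level.

### 2.2 Assumptions

**Assumption 1** (*Sets and functions*) The sets $\mathcal X\subseteq\mathcal X^0$, $\mathcal Y$, and $\mathcal Z(\mathbf y)\subseteq\mathcal Z^0$ are nonempty and compact, and $\mathcal X^0,\mathcal Z^0$ are compact boxes. The function $f$ is continuous, and $g$ is of class $C^3$ near $\mathcal X^0\times\mathcal Y\times\mathcal Z^0$.

**Assumption 2** (*Convex lower level*) For all $\mathbf x\in\mathcal X^0$ and $\mathbf y\in\mathcal Y$, the set $\mathcal Z(\mathbf y)$ is convex and $g(\mathbf x,\mathbf y,\cdot)$ is convex on $\mathcal Z^0$.

The third assumption serves only to convert constraint violations into optimality gaps.

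**Assumption 3** (*Calmness*) (ESIP) is feasible, and there is $\Lambda>0$ such that $f(\mathbf x)\ge f^*-\Lambda\max\{g^*(\mathbf x),0\}$ on $\mathcal X$.

Under Assumption 1, the points $\mathbf x^i$ of a $\delta$-run have mutual distances $\gtrsim\delta$. This gives the packing bound $K(\delta)\lesssim\delta^{-n}$ for $\delta\le1$.

**Lemma 2.1** *Let Assumption 1 hold.*

*(i) If $\varepsilon^{MMP}\le\delta$, at most $K(\delta)$ iterations of the lower bounding procedure have $g^+\ge2\delta$.*

*(ii) If $\varepsilon^{MMP}\le\varepsilon^g/2$, the upper bounding procedure adds at most $K(\varepsilon^g/2)$ points while $\varepsilon^g$ is fixed.*

*(iii) Under Assumption 3, $N(2\Lambda\delta)\le K(\delta)$.*

*Proof* The iterations in (i) satisfy $g^\diamond(\bar{\mathbf x},\bar{\mathbf y})\ge g^+/2$, so they form a $\delta$-run at level $0$. Those in (ii) satisfy $g^+>0$ and $g^\diamond(\bar{\mathbf x},\bar{\mathbf y})+\varepsilon^g\ge g^++\varepsilon^g/2$, so they form an $(\varepsilon^g/2)$-run at level $-\varepsilon^g$.

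For (iii), take a $\delta$-run at level $0$ that cannot be extended, and use its points $\mathbf y^i$ as the discretization. Every feasible point of (LBP) then has $g^*(\mathbf x)<2\delta$, and Assumption 3 applies. $\square$

## 3 Lower Bounds

We first construct many points, each with a flat through it that stays away from the other points. We then turn these flats into scenarios.

### 3.1 Separated Points and Flats

The case $(n,r)=(2,1)$ of the next lemma is due to Pohoata [16], and we use the trace and the norm as he does. The new ingredient is an expansion into $r$ digits whose sizes are squared from one digit to the next. Each equation of a flat separates one digit.

**Lemma 3.1** *Let $1\le r<n$ and $\alpha=n-(n-r)2^{-r}$. For $\rho\in(0,1]$, there are a finite nonempty set $\mathcal P\subseteq[0,1]^n$ with $|\mathcal P|\ge\rho^{-\alpha+o(1)}$ and matrices $\mathbf H_{\mathbf p}\in[-1,1]^{r\times n}$ of rank $r$ such that*

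$$
\|\mathbf H_{\mathbf p}(\mathbf p'-\mathbf p)\|_\infty\ge\rho\qquad\text{for all distinct }\mathbf p,\mathbf p'\in\mathcal P .
$$

*Proof* It suffices to consider small $\rho$. Fix a totally real number field of degree $d$ with ring of integers $\mathcal O$. The fields $\mathbb Q(\cos(2\pi/q))$ provide arbitrarily large degrees. Constants may depend on the field.

Let $k=n-r$. On $\mathcal O^k$, define $\langle\mathbf a,\mathbf a'\rangle=\operatorname{Tr}(\mathbf a\cdot\mathbf a')\in\mathbb Z$. Then

$$
|\mathbf a|^2:=\langle\mathbf a,\mathbf a\rangle=\sum_\sigma\|\sigma(\mathbf a)\|^2,
$$

where $\sigma$ runs through the $d$ real embeddings. Thus $\mathcal O^k$ is a Euclidean lattice of rank $kd$ whose nonzero vectors have length at least one. We use the same notation on $\mathcal O$.

For an integer $w\ge2$, set $Q=w^{2^r}$, $M_j=w^{2^r-2^j}$ for $0\le j\le r$, and $B_j=w^{2^{j-1}}$ for $1\le j\le r$. These integers satisfy

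$$
M_jB_j=M_{j-1},\qquad M_{j-1}B_j=Q .\tag{1}
$$

Consider all tuples $(\mathbf a_1,\dots,\mathbf a_r,b_1,\dots,b_r)$ with $\mathbf a_j\in\mathcal O^k$, $|\mathbf a_j|\le B_j/8$, $b_j\in\mathcal O$, and $|b_j|\le Q$. Their number is $\gtrsim M_0^{kd}Q^{rd}=Q^{\alpha d}$. Put

$$
\mathbf s_j=\sum_{i>j}M_i\mathbf a_i\quad(0\le j\le r),\qquad\mathbf a=\mathbf s_0 .
$$

By (1) and $M_i\le M_{i-1}/2$, we have $|\mathbf s_j|\le M_j/4$. Consequently, the $r$ integers

$$
\operatorname{Tr}b_j-M_j|\mathbf a_j|^2-2\langle\mathbf a_j,\mathbf s_j\rangle,\qquad1\le j\le r,\tag{2}
$$

are $O(Q)$ in absolute value. We retain $\gtrsim Q^{\alpha d-r}$ tuples on which each of them is constant.

For two distinct retained tuples, the second marked by primes, let

$$
R_j=b_j'-b_j-2\,\mathbf a_j\cdot(\mathbf a'-\mathbf a)\in\mathcal O .
$$

We claim that some $R_j$ is nonzero and has all conjugates bounded by $3Q$. If all digits $\mathbf a_i,\mathbf a_i'$ agree, any $j$ with $b_j'\ne b_j$ will do. Otherwise, let $j$ be the first index with $\mathbf u:=\mathbf a_j'-\mathbf a_j\ne\mathbf0$. Then

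$$
\mathbf a'-\mathbf a=\mathbf s_{j-1}'-\mathbf s_{j-1}=M_j\mathbf u+\mathbf s_j'-\mathbf s_j .
$$

The first expression and (1) bound every conjugate of $R_j$ by $2Q+B_jM_{j-1}/8\le3Q$. The second expression and the constancy of (2) give

$$
\operatorname{Tr}R_j=M_j|\mathbf u|^2+2\langle\mathbf u,\mathbf s_j'\rangle\ge M_j|\mathbf u|\big(|\mathbf u|-\tfrac12\big)>0 .
$$

This proves the claim. The norm of $R_j$ is a nonzero integer, so $|\sigma(R_j)|\ge(3Q)^{1-d}$ for every embedding $\sigma$.

Fix one embedding and map each retained tuple to

$$
\mathbf p=\tfrac12\mathbf1+\frac{\sigma(\mathbf a,b_1,\dots,b_r)}{2Q}\in[0,1]^n .
$$

Let the $j$th row of $\mathbf H_{\mathbf p}$ be $Q^{-1}(-2\sigma(\mathbf a_j),\mathbf e_j)$, where $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^r$. The $j$th entry of $\mathbf H_{\mathbf p}(\mathbf p'-\mathbf p)$ is $\sigma(R_j)/(2Q^2)$. Hence the points are distinct, and the required separation holds whenever $(3Q)^{-d-1}\ge\rho$.

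The largest such $w$ yields $|\mathcal P|\gtrsim\rho^{-(\alpha d-r)/(d+1)}$. Since $d$ can be arbitrarily large, the lemma follows. $\square$

*Remark 3.1* For $r=n-1$, the flats $\mathbf p+\ker\mathbf H_{\mathbf p}$ are lines at distance $\gtrsim\rho$ from all other points, and the exponent is $n-2^{1-n}$. For this minimal distance problem, the exponent obtained in [15, Corollary 1.17] is $n-O(1/\log n)$.

### 3.2 Hard Instances

Both instances below use $\mathcal X=[0,1]^n$, the constant set $\mathcal Z=[-1,1]^r$, scenarios $\mathbf y=(\mathbf p,\mathbf H,t)$, and

$$
g(\mathbf x,\mathbf y,\mathbf z)=t-\|\mathbf x-\mathbf p\|^2+\mathbf z\cdot\mathbf H(\mathbf x-\mathbf p).\tag{3}
$$

The lower-level program is linear, with value

$$
g^\diamond(\mathbf x,\mathbf y)=t-\|\mathbf x-\mathbf p\|^2-\|\mathbf H(\mathbf x-\mathbf p)\|_1 .
$$

**Theorem 3.1** *Let $1\le r<n$. There are a countable compact set $\mathcal Y$ and a Lipschitz objective $f$ such that the ESIP with constraint function (3) satisfies Assumptions 1–3, has an optimal point with $g^*<0$, and obeys*

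$$
N(\varepsilon)\ge\varepsilon^{-\beta+o(1)},\qquad\beta=n-\frac{n-r}{2^{r+1}} .
$$

*Proof* For each integer $\ell\ge10$, let $\rho_\ell=2^{-\ell}$, and let block $\ell$ be the part of $\mathcal X$ where $1/(2\ell+1)\le x_1\le1/(2\ell)$. Its distance from every other block is at least $\rho_\ell$. It contains $\gtrsim\ell^{-2}\rho_\ell^{-n}$ cubes of side $\rho_\ell$ with mutual distances at least $\rho_\ell$.

Into each cube, place a copy of the set from Lemma 3.1 with $\rho=\rho_\ell$, scaled by $\rho_\ell$, and keep the matrices unchanged. Let $\mathcal P_\ell$ be the resulting set of points in block $\ell$. Then

$$
|\mathcal P_\ell|\ge\rho_\ell^{-n-\alpha+o(1)}=(\rho_\ell^2)^{-\beta+o(1)} .
$$

For $\mathbf p\in\mathcal P_\ell$, define $\mathbf y_{\mathbf p}=(\mathbf p,\mathbf H_{\mathbf p},\rho_\ell^2)$. Let $\mathcal Y$ be the closure of the set of all these scenarios, after the following adjustment, which makes the closure countable. In block $\ell$, keep only $\gtrsim\ell^{-2n}\rho_\ell^{-n}$ cubes lying within $O(1/\ell)$ of the origin. Among the points in those cubes, keep a fraction $\gtrsim\ell^{-1}$, and replace their scenarios by

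$$
\mathbf y_{\mathbf p}=(\mathbf p,\ \mathbf H_{\mathbf p}/\ell,\ t_\ell),\qquad t_\ell=\rho_\ell^2/\ell .
$$

We still write $\mathcal P_\ell$ for the retained points, so $|\mathcal P_\ell|\ge t_\ell^{-\beta+o(1)}$. The scenarios now accumulate only at $\mathbf y=\mathbf0$, and $g^\diamond(\cdot,\mathbf0)\le0$.

Let $\mathbf p\in\mathcal P_\ell$, and let $\mathbf p'$ be any other retained point. If both lie in the same cube, then $\|\mathbf H_{\mathbf p}(\mathbf p'-\mathbf p)\|_1\ge\rho_\ell^2$. Otherwise, $\|\mathbf p'-\mathbf p\|^2\ge\rho_\ell^2$. Therefore,

$$
g^\diamond(\mathbf p,\mathbf y_{\mathbf p})=t_\ell,\qquad g^\diamond(\mathbf p',\mathbf y_{\mathbf p})\le0 .\tag{4}
$$

Set $f=-\max\{g^*,0\}$. This function is Lipschitz, since the functions $g^\diamond(\cdot,\mathbf y)$ are uniformly Lipschitz. It vanishes on the feasible set, and every point with $x_1=1$ has $g^*<0$. Hence $f^*=0$, and Assumption 3 holds with $\Lambda=1$. Assumptions 1 and 2 are immediate.

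Given a small $\varepsilon$, let $\ell$ be maximal with $t_\ell>\varepsilon$. Each $\mathbf p\in\mathcal P_\ell$ has $f(\mathbf p)<-\varepsilon$, so a discretization with gap at most $\varepsilon$ must exclude it. By (4), only the scenario $\mathbf y_{\mathbf p}$ does so. Thus $N(\varepsilon)\ge|\mathcal P_\ell|\ge\varepsilon^{-\beta+o(1)}$. $\square$

This instance satisfies the compactness, continuity, and Slater assumptions of [1]. Consider Algorithm 1 of [1] with optimality tolerance $\varepsilon^f\ge\varepsilon^{NLP}$. All its lower bounds, including those from the restriction procedure, are at most the current value $f^{LBP,*}$. It stops only when its gap is at most $\varepsilon^f$ or an iterate of (LBP) is ESIP feasible. In both cases, its final discretization has at least $N(\varepsilon^f)$ points.

Long runs also occur without an arithmetic scenario set.

**Proposition 3.1** *Let $n\ge2$, $r=1$, and $\mathcal Y=[0,1]^n\times[-1,1]^n\times\{0\}$ in (3). Then $K(\delta)\gtrsim\delta^{-(3n+1)/4}$ for small $\delta$.*

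*Proof* Here $g^*=0$. Choose $\gtrsim\delta^{-n/2}$ balls in $\mathcal X$ with radius $\sqrt\delta$ and mutual distances at least $\sqrt\delta$. In each ball, take $\gtrsim\delta^{-1/2}$ concentric spheres with radii in $[\sqrt\delta/2,\sqrt\delta]$, spaced by $\delta$. On each sphere, choose $\gtrsim\delta^{-(n-1)/4}$ points with mutual distances at least $2\delta^{3/4}$.

List all points $\mathbf x^i$ by decreasing radius. Let $\mathbf y^i=(\mathbf x^i,\mathbf h^i,0)$, where $\mathbf h^i$ is the outer unit normal at $\mathbf x^i$. For $i<j$, put $\mathbf u=\mathbf x^j-\mathbf x^i$. There are three cases:

- If the points lie in different balls, then $\|\mathbf u\|^2\ge\delta$.
- If they lie on different spheres of one ball, then $\mathbf h^i\cdot\mathbf u\le-\delta$.
- If they lie on one sphere of radius $R$, then $\mathbf h^i\cdot\mathbf u=-\|\mathbf u\|^2/(2R)\le-2\delta$.

Hence $g^\diamond(\mathbf x^j,\mathbf y^i)\le-\delta$, and the sequence is a $\delta$-run at level $-\delta$. $\square$

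For a constant objective and $\varepsilon^g=\delta$, the upper bounding procedure can follow this run from the empty discretization. The solvers need only return these exact optimizers and report $g^+=\varepsilon^{MMP}$.

## 4 Upper Bounds

Throughout this section, $n\ge2$. We first bound the length of a sequence of points that avoid all earlier slabs. We then reduce runs to such sequences.

### 4.1 Ordered Slabs

**Proposition 4.1** *Let $\eta>0$ and $0<\delta\le1$. Let $\mathbf p^1,\dots,\mathbf p^N\in[0,1]^n$ and unit vectors $\mathbf h^i$ satisfy $|\mathbf h^i\cdot(\mathbf p^j-\mathbf p^i)|\ge\delta$ for all $i<j$. Then $N\le C(n,\eta)\,\delta^{-(n+1)/2-\eta}$.*

The cells, branching functions, and direction counts in the proof are adapted from [14]. So is the combination of an initial estimate with a Fourier estimate, which goes back to Roth. Lemma 4.4 plays the role of [14, Theorem 5.1]. The ordering enters in Lemmas 4.1 and 4.2.

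**Flags and cells** A *flag* is a triple $\omega=(\boldsymbol\xi,\mathbf m,b)\in\mathbb R^{n-1}\times\mathbb R^{n-1}\times\mathbb R$. It represents the point $(\boldsymbol\xi,b)$ and the hyperplane through it with gradient $\mathbf m$. For flags $\omega_i,\omega_j$, let

$$
\Delta_{ij}=b_j-b_i-\mathbf m_i\cdot(\boldsymbol\xi_j-\boldsymbol\xi_i).
$$

A *$\delta$-chain* is a sequence of flags in $[0,1)^{2n-1}$ with $|\Delta_{ij}|\ge\delta$ for $i<j$. Its greatest possible length $S(\delta)$ is $O(\delta^{-n})$. Set

$$
\gamma=\limsup_{J\to\infty}J^{-1}\log_2S(2^{-J}).
$$

For integers $u,v,t\ge0$, a *cell of type $(u,v,t)$* is specified by a dyadic cube of side $2^{-u}$ for $\boldsymbol\xi$, a dyadic cube of side $2^{-v-t}$ for $\mathbf m$, and a dyadic interval of length $2^{-u-v}$ for $b-\mathbf m_0\cdot\boldsymbol\xi$. Here $\mathbf m_0$ is the lower corner of the dyadic cube of side $2^{-v}$ containing $\mathbf m$. The identity

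$$
\Delta_{ij}=(b_j-\mathbf m_0\cdot\boldsymbol\xi_j)-(b_i-\mathbf m_0\cdot\boldsymbol\xi_i)-(\mathbf m_i-\mathbf m_0)\cdot(\boldsymbol\xi_j-\boldsymbol\xi_i)
$$

has two consequences.

**(C1)** Any two flags in a cell of type $(u,v,t)$ satisfy $\|\boldsymbol\xi_i-\boldsymbol\xi_j\|\lesssim2^{-u}$, $\|\mathbf m_i-\mathbf m_j\|\lesssim2^{-v-t}$, and $|\Delta_{ij}|\lesssim2^{-u-v}$. Conversely, a set whose pairs satisfy these bounds meets $O(1)$ cells of that type.

**(C2)** A cell of type $(u,v,0)$ with lower corners $\boldsymbol\xi_0,\mathbf m_0,b_0$ is mapped onto $[0,1)^{2n-1}$ by

$$
\omega\mapsto\big(2^u(\boldsymbol\xi-\boldsymbol\xi_0),\ 2^v(\mathbf m-\mathbf m_0),\ 2^{u+v}(b-\mathbf m_0\cdot\boldsymbol\xi-b_0)\big).
$$

This map multiplies each $\Delta_{ij}$ by $2^{u+v}$.

In Proposition 4.1, group the indices by the coordinate of $\mathbf h^i$ that is largest in absolute value. After permuting coordinates, each group gives flags in $[-1,1]^{2n-1}$ with $|\Delta_{ij}|\ge\delta$ for $i<j$. By (C1) and (C2), these split into $O(1)$ $\delta$-chains. It therefore suffices to prove $\gamma\le(n+1)/2$.

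**Two incidence estimates** In the next two lemmas, $\omega_1,\dots,\omega_N$ are flags in $[0,1)^{2n-1}$, the number $T\ge1$ is a power of two, and *cube* means a dyadic cube of side $1/T$.

**Lemma 4.1** *Suppose that the gradients $\mathbf m_i$ occupy at most $A$ cubes. Suppose also that, among the flags whose points lie in any one cube, at most a fraction $1/A'$ have their gradients in a common cube. Then $\gtrsim N^2A'/(AT)$ pairs $i\le j$ satisfy $|\Delta_{ij}|\le C_0/T$, where $C_0$ depends only on $n$.*

*Proof* Let the cube $Q$ contain the points of $N_Q>0$ flags, and let $j_Q$ be a median of their indices. Call such an index *early* if it is at most $j_Q$ and *late* if it is at least $j_Q$. There are at least $N_Q/2$ of each kind. Let $E(Q,\Theta)$ count the early flags with gradient in the cube $\Theta$. Then $N_Q\ge A'E(Q,\Theta)$.

For each occupied $\Theta$, divide the cubes $Q$ into $O(T)$ classes according to $\lfloor T(b_Q-\mathbf m_\Theta\cdot\boldsymbol\xi_Q)\rfloor$, where subscripts denote lower corners. Suppose that $Q,Q'$ lie in one class and $j_Q\le j_{Q'}$. If $i$ is counted by $E(Q,\Theta)$ and $j$ is late in $Q'$, then $i\le j$ and $|\Delta_{ij}|\lesssim1/T$. No pair arises twice, so the number of pairs is at least

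$$
\frac{A'}2\sum_{\Theta,\,\text{class}}\ \sum_{j_Q\le j_{Q'}}E(Q,\Theta)E(Q',\Theta)\ \ge\ \frac{A'}4\sum_{\Theta,\,\text{class}}\Big(\sum_QE(Q,\Theta)\Big)^2 .
$$

There are $O(AT)$ squares, and the numbers being squared add up to at least $N/2$. The Cauchy–Schwarz inequality finishes the proof. $\square$

The second estimate is a form of the double large sieve [17]. Write $e(s)=\exp(2\pi\mathrm is)$ and $c_i=b_i-\mathbf m_i\cdot\boldsymbol\xi_i$.

**Lemma 4.2** *Suppose that every cube contains at most $P$ of the points $(\boldsymbol\xi_i,b_i)$ and at most $P'$ of the points $(\mathbf m_i,c_i)$, counted with multiplicity. Then*

$$
\int_{T/2\le|\tau|\le T}\Big|\sum_{i\le j}e(\tau\Delta_{ij})\Big|\,d\tau\lesssim N\log(2N)\,T^{(n+1)/2}\sqrt{PP'} .
$$

*Proof* We first sum over a product $\mathcal I\times\mathcal I'$ of index sets. Let $\varphi$ be a Schwartz function on $\mathbb R^{n-1}$ with $\hat\varphi=1$ on $[-1,1]^{n-1}$. Since $\Delta_{ij}=b_j-c_i-\mathbf m_i\cdot\boldsymbol\xi_j$, the sum equals $\int U_\tau V_\tau\,d\mathbf m$ for $|\tau|\le T$, where

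$$
U_\tau(\mathbf m)=\sum_{j\in\mathcal I'}e(\tau b_j-\tau\mathbf m\cdot\boldsymbol\xi_j),\qquad V_\tau(\mathbf m)=\sum_{i\in\mathcal I}e(-\tau c_i)\,T^{n-1}\varphi\big(T(\mathbf m-\mathbf m_i)\big).
$$

The weight $W(\mathbf m)=(1+\|\mathbf m\|^2)^{-n}$ has a bounded, rapidly decreasing Fourier transform. In the next two integrals, $\tau$ ranges over $T/2\le|\tau|\le T$. We majorize the indicator of this range by a multiple of $\exp(-\tau^2/T^2)$ and expand the square. In the first integral, we substitute $\boldsymbol\zeta=\tau\mathbf m$ beforehand and use $W(\boldsymbol\zeta/\tau)\le W(\boldsymbol\zeta/T)$. This gives

$$
\iint|U_\tau|^2W\,d\mathbf m\,d\tau\lesssim T\sum_{j,j'\in\mathcal I'}\big(1+T\|(\boldsymbol\xi_j,b_j)-(\boldsymbol\xi_{j'},b_{j'})\|\big)^{-2n}\lesssim T|\mathcal I'|P,
$$

$$
\iint|V_\tau|^2W^{-1}d\mathbf m\,d\tau\lesssim T^n\sum_{i,i'\in\mathcal I}\big(1+T\|(\mathbf m_i,c_i)-(\mathbf m_{i'},c_{i'})\|\big)^{-2n}\lesssim T^n|\mathcal I|P' .
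$$

By the Cauchy–Schwarz inequality, the product set contributes $\lesssim T^{(n+1)/2}(|\mathcal I||\mathcal I'|PP')^{1/2}$.

The set $\{i<j\}$ is the disjoint union of the products $\mathcal I\times\mathcal I'$ formed by the two halves of dyadic index intervals. For each of the $O(\log(2N))$ interval lengths, $\sum(|\mathcal I||\mathcal I'|)^{1/2}\le N$. Finally, the diagonal contributes $NT$. $\square$

**Passage to a limit** Fix a sufficiently large $L\ge1$ depending on $n$. A *profile* is a pair of $L$-Lipschitz functions $F$ on $[0,\infty)^2$ and $D$ on $[0,\infty)^3$ with $F(0,0)=0$, $D(u,v,0)=0$, and the following properties.

**(P1)** $D(u,v,t)$ is nonincreasing in $u$, and $D(u,v,t+t')\ge D(u,v,t)+D(u,v+t,t')$.

**(P2)** For all $u,v\ge0$ and $t>0$, there is $s\ge t/2$ such that

$$
F(u+s,v)+F(u,v+s)-2F(u,v)\le(n+1)s+2L\big(D(u,v,t)-D(u+t,v,t)\big).
$$

A profile *has slope* $\boldsymbol\gamma=(\gamma_1,\gamma_2)$ if $F(u,v)\ge\gamma_1u+\gamma_2v$ everywhere. A slope is *steep* if $\gamma_1+\gamma_2>n+1$. The *zoom* at $(u_0,v_0)$ with factor $\rho>0$ is the profile

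$$
\frac{F(u_0+\rho u,v_0+\rho v)-F(u_0,v_0)}{\rho},\qquad\frac{D(u_0+\rho u,v_0+\rho v,\rho t)}{\rho}.
$$

We repeatedly use the following compactness property. If a sequence of profiles has slopes converging to a steep slope, then a subsequence converges locally uniformly to a profile with that slope. Indeed, the Arzelà–Ascoli theorem applies. For fixed $u,v,t$, steepness bounds the numbers $s$ in (P2), so (P2) passes to the limit.

**Lemma 4.3** *If $\gamma>(n+1)/2$, then some profile has slope $(\gamma,\gamma)$.*

*Proof* Along a sequence $J\to\infty$, take $2^{-J}$-chains of length $N_0=2^{\gamma J+o(J)}$. Call a type a *grid type* if its entries are multiples of $\lceil J^{3/4}\rceil$ in $[0,J]$. There are $q=O(J^{3/4})$ grid types.

We first make the cell populations uniform. Let $\ell=1+\log_2N_0$. By pigeonholing, we can keep $N_0\ell^{-q}$ flags and choose a number $\nu$ for each grid type such that all cells of that type meeting these flags originally held between $\nu$ and $2\nu$ flags. There are at most $N_0/\nu$ such cells. Repeatedly empty any grid cell with fewer than $\nu/(2q\ell^q)$ remaining flags. This removes at most $N_0\ell^{-q}/2$ flags in total. Note that $q\ell^q=2^{o(J)}$.

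For each type, let $2^{M(u,v,t)}$ be the largest number of remaining flags in a cell. Every occupied cell of a grid type then holds $2^{M(u,v,t)+o(J)}$ flags. By (C1), changing an argument by one changes $M$ by $O(1)$. Along a subsequence, $J^{-1}M(\lfloor Ju\rfloor,\lfloor Jv\rfloor,\lfloor Jt\rfloor)$ therefore converges uniformly to a Lipschitz function $\mu$ on $[0,1]^3$. Define

$$
F(u,v)=\gamma-\mu(u,v,0),\qquad D(u,v,t)=\mu(u,v,0)-\mu(u,v,t).
$$

Then $F(0,0)=0$. By (C2) and the definition of $\gamma$, we have $F(u,v)\ge\gamma(u+v)$ for $u+v\le1$.

From now on, real types are multiplied by $J$ and rounded to the grid. An occupied cell of type $(u,v,t)$ occupies $2^{J(\mu(u,v,t)-\mu(u,v,t+t'))+o(J)}$ gradient cubes at depth $v+t+t'$. Increasing $u$ refines the cells, so $D$ is nonincreasing in $u$. By (C1), a cell of type $(u,v+t,0)$ meets $O(1)$ cells of type $(u,v,t)$, so

$$
D(u,v+t,t')\le\mu(u,v,t)-\mu(u,v,t+t').
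$$

This proves (P1) near the origin.

For (P2), let $t>0$ and $u+v+t<1$. Let $U,V,R$ be the grid integers corresponding to $u,v,t$, and put

$$
Z=J-U-V,\qquad\iota=D(u,v,t)-D(u+t,v,t)\ge0 .
$$

By (C2), an occupied cell of type $(U,V,0)$ gives a $2^{-Z}$-chain. Let $N$ be its length. Choose an even, smooth, compactly supported $\chi\ge0$ with $\chi\ge1$ on $[-C_0,C_0]$, and set

$$
I_k=\frac1{N^2}\sum_{i\le j}2^k\chi(2^k\Delta_{ij})=\frac1{N^2}\int\hat\chi(2^{-k}\tau)\sum_{i\le j}e(\tau\Delta_{ij})\,d\tau .
$$

Lemma 4.1 applies with $T=2^R$, $A=2^{JD(u,v,t)+o(J)}$, and $A'=2^{JD(u+t,v,t)+o(J)}$. Hence

$$
I_R\ge2^{-J\iota-o(J)}.\tag{5}
$$

In Lemma 4.2 with $T=2^k$, we may take $P=2^{M(U+k,V,0)}$. We may also take $P'\lesssim2^{M(U,V+k,0)}$, by (C1) and the identity $\Delta_{ij}=c_j-c_i+(\mathbf m_j-\mathbf m_i)\cdot\boldsymbol\xi_j$. After division by $N^2$, the bound in that lemma is $O(JE_k)$, where

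$$
E_k=N^{-1}2^{[(n+1)k+M(U+k,V,0)+M(U,V+k,0)]/2}.
$$

Choose $Z'=Z+O(1)$, with $Z'\ge Z$, so that only diagonal terms contribute to $I_{Z'}$. Then $I_{Z'}\lesssim2^Z/N\le E_Z$.

Now consider the Fourier integral for $I_R-I_{Z'}$. Since $\hat\chi$ is even, the frequencies $|\tau|\le2^{R/2}$ contribute $O(2^{-R/2})$. The other frequencies are covered by Lemma 4.2. For $k>Z$, we use $E_k\lesssim2^{(n+1)(k-Z)/2}E_Z$ and the rapid decay of $\hat\chi$. Altogether,

$$
I_R\lesssim2^{-R/2}+J^2\max_{R/2\le k\le Z}E_k .\tag{6}
$$

Let $\Gamma(s)$ denote the left-hand side of (P2). By (5) and (6), either $\iota\ge t/2$, or $\Gamma(s)\le(n+1)s+2\iota$ for some $s\in[t/2,1-u-v]$. In the first case, $\Gamma(t/2)\le Lt\le2L\iota$. Thus (P2) holds in both cases.

Finally, zoom at the origin with factors tending to zero. The compactness argument above yields a profile with slope $(\gamma,\gamma)$ on the whole quadrant. $\square$

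**Lemma 4.4** *No profile has a steep slope.*

*Proof* Suppose otherwise, and fix $\sigma>n+1$ below the coordinate sum of some attained slope. The attained slopes with $\gamma_1+\gamma_2\ge\sigma$ form a compact set, since $\gamma_1,\gamma_2\le L$. Let $\boldsymbol\gamma$ maximize $\|\boldsymbol\gamma+C\mathbf1\|$ on this set. For large $C$, we have $\gamma_1+\gamma_2>\sigma$ and $\kappa:=(\gamma_1+C)/(\gamma_2+C)>0$. The vector $(1,-\kappa)$ is orthogonal to $\boldsymbol\gamma+C\mathbf1$. Therefore,

$$
\text{for small }\epsilon>0,\text{ neither of the slopes }\boldsymbol\gamma\pm\epsilon(1,-\kappa)\text{ is attained.}\tag{7}
$$

For a profile with slope $\boldsymbol\gamma$, let $G=F-\gamma_1u-\gamma_2v\ge0$. Zooms at zeros of $G$ again have slope $\boldsymbol\gamma$.

*Step 1: For every $v\ge0$, there is a zero $(u,v)$ of $G$ with $u\le\kappa v$.* By zooming at the origin, we may assume $v=1$. Let $(u_\epsilon,v_\epsilon)$ minimize $G+\epsilon(u-\kappa v)$ on $[0,\infty)\times[0,1]$. The minimum is nonpositive, so $u_\epsilon\le\kappa$ and $G(u_\epsilon,v_\epsilon)\le\epsilon\kappa$. It remains to show that $v_\epsilon\to1$ as $\epsilon\to0$.

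Suppose that $v_\epsilon\le1-c$ for some $c>0$ and arbitrarily small $\epsilon$. For $u,v\ge0$, we then have

$$
F(u_\epsilon+u,v_\epsilon+v)-F(u_\epsilon,v_\epsilon)\ge\begin{cases}(\gamma_1-\epsilon)u+(\gamma_2+\epsilon\kappa)v,&v\le c,\\ \gamma_1u+(\gamma_2-\epsilon\kappa/c)v,&v>c.\end{cases}
$$

All zooms at $(u_\epsilon,v_\epsilon)$ thus have slope $\boldsymbol\gamma-\epsilon(1,\kappa/c)$, which is steep for small $\epsilon$. A limit of these zooms with factors tending to zero has slope $\boldsymbol\gamma-\epsilon(1,-\kappa)$. This contradicts (7).

*Step 2: Normalization of $D$.* By compactness, $D(0,0,1)$ attains a minimum $\lambda$ among the profiles with slope $\boldsymbol\gamma$. Zooming shows that every such profile has $D(u,v,t)\ge\lambda t$ at each zero $(u,v)$ of $G$. By Step 1 and (P1), it follows that $D(0,v,t)\ge\lambda t$ for all $v,t$. For a minimizing profile and $v+t\le1$,

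$$
\lambda=D(0,0,1)\ge D(0,0,v)+D(0,v,t)+D(0,v+t,1-v-t)\ge\lambda .
$$

Hence $D(u,v,t)\le D(0,v,t)=\lambda t$ in this range.

Let $\mathcal C$ be the class of profiles with slope $\boldsymbol\gamma$ and $D(u,v,t)\le\lambda t$ everywhere. It contains a limit of zooms of the minimizing profile at the origin. It is compact and closed under zooms at zeros of $G$.

*Step 3: Contradiction.* If a member of $\mathcal C$ had $G(1,0)=0$, then $D(0,0,1)=D(1,0,1)=\lambda$. Property (P2) would give $(\gamma_1+\gamma_2)s\le(n+1)s$ for some $s\ge1/2$, which is false. By compactness, $G(1,0)\ge\epsilon$ throughout $\mathcal C$ for all small $\epsilon>0$.

By zooming, every member of $\mathcal C$ satisfies $G(u_0+t,v)\ge\epsilon t$ whenever $G(u_0,v)=0$ and $t\ge0$. Together with Step 1 and $G\ge0$, this gives $G(u,v)\ge\epsilon(u-\kappa v)$ everywhere, contradicting (7). $\square$

Lemmas 4.3 and 4.4 show that $\gamma\le(n+1)/2$, which proves Proposition 4.1.

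### 4.2 Length of Runs

With one convex lower-level variable, each discretization point excludes an intersection of two smooth regions.

**Lemma 4.5** *Let $r=1$ and let Assumptions 1 and 2 hold. For every $(\bar{\mathbf x},\mathbf y)\in\mathcal X^0\times\mathcal Y$, there are $C^2$ functions $\phi_1,\phi_2$ on $\mathcal X^0$ with*

$$
\min\{\phi_1,\phi_2\}\le g^\diamond(\cdot,\mathbf y),\qquad\phi_1(\bar{\mathbf x}),\ \phi_2(\bar{\mathbf x})\ge g^\diamond(\bar{\mathbf x},\mathbf y).
$$

*Their first and second derivatives are bounded independently of $(\bar{\mathbf x},\mathbf y)$.*

*Proof* Write $\mathcal Z(\mathbf y)=[z_1,z_2]$, and let $z_0$ minimize $g(\bar{\mathbf x},\mathbf y,\cdot)$ on this interval. Set

$$
\phi_\nu(\mathbf x)=g(\mathbf x,\mathbf y,z_0)+\partial_zg(\mathbf x,\mathbf y,z_0)(z_\nu-z_0).
$$

The first inequality follows from convexity, and the second from the optimality of $z_0$. Assumption 1 bounds the derivatives. $\square$

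Assumption 2 is not used anywhere else in this section. The lemma is immediate for $\mathcal Z(\mathbf y)\subseteq\{0,1\}$, so the next theorem also covers one binary lower-level variable.

We call $g^*$ *definable* if its restriction to $\mathcal X^0$ is definable in an o-minimal expansion of the real field. This holds for semialgebraic data, and also when exponentials and logarithms are allowed. In that case, we use the uniform Yomdin–Gromov theorem of Pila and Wilkie [18, Corollary 5.2]. It states that every member of a definable family of subsets of $(0,1)^n$ is the union of a bounded number of images of $C^2$ maps on open unit cubes of dimension at most $n$. All first and second partial derivatives of these maps are bounded by one.

**Theorem 4.1** *Let $r=1$, $n\ge2$, and let Assumptions 1 and 2 hold. If $n\le3$ or $g^*$ is definable, then*

$$
K(\delta)\le\delta^{-(3n+1)/4-o(1)} .
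$$

*In all remaining cases, $K(\delta)\le\delta^{-n+1/2-o(1)}$.*

*Proof* Multiplying $g$ by a positive constant does not affect the claims. We may thus assume that the oscillation of $g$ and all derivative bounds used below are at most one.

In a run, all values $g^\diamond(\mathbf x^i,\mathbf y^i)-\bar g$ except possibly the last are bounded by the oscillation of $g$. They fall into $O(\log(1/\delta))$ dyadic classes. It suffices to bound the size of one class. After renaming $\delta$, we may assume that all these values lie in $[\delta,2\delta)$ with $\delta\le1$. All points $\mathbf x^i$ then belong to

$$
\mathcal E=\{\mathbf x\in\mathcal X^0:g^*(\mathbf x)\le\bar g+4\delta\}.
$$

Apply Lemma 4.5 at $(\mathbf x^i,\mathbf y^i)$. Let $\mathbf h^i$ be a unit vector whose span contains $\nabla\phi_1(\mathbf x^i)-\nabla\phi_2(\mathbf x^i)$. Let $\mathbf a^i$ be the common component of the two gradients orthogonal to $\mathbf h^i$. Taylor's theorem gives

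$$
g^\diamond(\mathbf x^i+\mathbf u,\mathbf y^i)-\bar g\ge\delta+q_i(\mathbf u),\qquad q_i(\mathbf u):=\mathbf a^i\cdot\mathbf u-|\mathbf h^i\cdot\mathbf u|-\|\mathbf u\|^2,
$$

whenever $\mathbf x^i+\mathbf u\in\mathcal X^0$. Consequently,

$$
q_i(\mathbf x^j-\mathbf x^i)\le-\delta\quad(i<j),\qquad q_i(\mathbf x-\mathbf x^i)\le3\delta\quad(\mathbf x\in\mathcal E).\tag{8}
$$

Because of the term $\mathbf a^i\cdot\mathbf u$, the first inequality excludes only part of a slab. We use the second inequality to recover whole slabs. Fix $\eta>0$.

**General data** Divide the indices into $O(\log(2/\delta))$ classes with $\max\{\|\mathbf a^i\|,\sqrt\delta\}\in[\theta,2\theta)$, where $\sqrt\delta\le\theta\le1$. Fix one class, and define

$$
\mathcal C_i=\Big\{\mathbf x^i+\tfrac14(\mu\mathbf a^i+\lambda\mathbf h^i+\mathbf e):\ \tfrac12\le\mu\le1,\ |\lambda|\le\theta,\ \|\mathbf e\|\le\sqrt\delta\Big\}.
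$$

These sets lie in a fixed bounded region, and each has volume $\gtrsim\theta^2\delta^{(n-2)/2}$. We bound the number of them that contain a given point $\mathbf c$.

Let $\Phi(\mathbf x)=-2\|\mathbf x-\mathbf c\|^2$. Suppose that $\mathbf c\in\mathcal C_i$ and that $\mathbf u=\mathbf x^j-\mathbf x^i$ satisfies $|\mathbf h^i\cdot\mathbf u|\le\delta/20$. Since $\mathbf e\cdot\mathbf u-\|\mathbf u\|^2\le\delta/4$, we obtain

$$
\Phi(\mathbf x^j)-\Phi(\mathbf x^i)=(\mu\mathbf a^i+\lambda\mathbf h^i+\mathbf e)\cdot\mathbf u-2\|\mathbf u\|^2\le\mu q_i(\mathbf u)+\tfrac7{20}\delta .
$$

By (8), this difference is always less than $4\delta$, and it is less than $-\delta/10$ if $i<j$.

Give each index $i$ with $\mathbf c\in\mathcal C_i$ the label $\lfloor10\Phi(\mathbf x^i)/\delta\rfloor$, and split these indices by their label modulo $41$. Reorder each part by increasing label, breaking ties by the original order. Suppose that $i$ now precedes $j$. If the labels differ, then $\Phi(\mathbf x^j)-\Phi(\mathbf x^i)>4\delta$. If they agree, then $i<j$ and $\Phi(\mathbf x^j)-\Phi(\mathbf x^i)>-\delta/10$. Both cases force $|\mathbf h^i\cdot(\mathbf x^j-\mathbf x^i)|>\delta/20$.

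All these points lie within $O(\theta)$ of $\mathbf c$. By Proposition 4.1, their number is $\lesssim(\theta/\delta)^{(n+1)/2+\eta}$. Integration over $\mathbf c$ bounds the size of the class by a constant times

$$
(\theta/\delta)^{(n+1)/2+\eta}\,\theta^{-2}\delta^{-(n-2)/2}\le\theta^{(n-3)/2}\delta^{-n+1/2-\eta}.
$$

For $n\le3$, the right-hand side is largest at $\theta=\sqrt\delta$, where it equals $\delta^{-(3n+1)/4-\eta}$. For $n>3$, it is at most $\delta^{-n+1/2-\eta}$.

**Definable data** The sublevel sets of $g^*$ form a bounded definable family. After rescaling and adding dummy variables, the Yomdin–Gromov theorem covers $\mathcal E$ by the images of $O(1)$ maps $\boldsymbol\pi:(0,1)^n\to\mathcal E$ with uniformly bounded first and second derivatives.

Consider the indices covered by one map, and write $\mathbf x^i=\boldsymbol\pi(\mathbf w^i)$. Repeating the derivation of (8) for the functions $\phi_\nu\circ\boldsymbol\pi$ gives new vectors $\mathbf a^i,\mathbf h^i$ with

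$$
q_i(\mathbf w^j-\mathbf w^i)\le-\delta\quad(i<j),\qquad q_i(\mathbf w-\mathbf w^i)\le3\delta\quad(\mathbf w\in[0,1]^n).
$$

Let $c>0$ be small in terms of $n$. Partition $[0,1]$ into $O(\delta^{-1/2})$ intervals of length at most $c\sqrt\delta$, such that each interval, extended on both sides by eight times its length, stays in $[-c\delta,1+c\delta]$. This is achieved by starting with length $c\delta/8$ at both endpoints and letting the lengths grow geometrically. Products of these intervals partition the cube into $O(\delta^{-n/2})$ boxes.

Let $i<j$, let $\mathbf w^i,\mathbf w^j$ lie in one box, and put $\mathbf u=\mathbf w^j-\mathbf w^i$. The point $\mathbf w^i-8\mathbf u$ is within $\sqrt n\,c\delta$ of the cube. For small $c$, it follows that $q_i(-8\mathbf u)\le4\delta$, and hence

$$
16|\mathbf h^i\cdot\mathbf u|+72\|\mathbf u\|^2=-q_i(-8\mathbf u)-8q_i(\mathbf u)\ge4\delta .
$$

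Since $\|\mathbf u\|^2\le nc^2\delta$, we obtain $|\mathbf h^i\cdot\mathbf u|\ge\delta/8$. By Proposition 4.1, each box contains $\lesssim\delta^{-(n+1)/4-\eta}$ of the points. Summing over boxes and maps gives $O(\delta^{-(3n+1)/4-\eta})$. As $\eta$ is arbitrary, the theorem follows. $\square$

**Corollary 4.1** *For $r=1$, the maximum of $\limsup_{\varepsilon\to0}\log(1+N(\varepsilon))/\log(1/\varepsilon)$ over all instances satisfying Assumptions 1–3 is $7/4$ for $n=2$ and $5/2$ for $n=3$.*

*Proof* Combine Theorem 3.1, Lemma 2.1(iii), and Theorem 4.1. $\square$

*Remark 4.1* For comparison, a regular SIP under Assumption 1 has $K(\delta)\le\delta^{-n/2-o(1)}$, by an argument in the spirit of [13]. Here (8) holds with $\mathbf a^i$ the full gradient and without the term in $\mathbf h^i$. With $\mathbf u=\mathbf x^j-\mathbf x^i$, it implies

$$
(\mathbf a^j-\mathbf a^i+3\mathbf u)\cdot\mathbf u\ge\|\mathbf u\|^2-2\delta .
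$$

Thus, fixing $\mathbf a^i+3\mathbf x^i$ up to $\sqrt\delta$ fixes $(\mathbf x^i,\mathbf a^i)$ up to $O(\sqrt\delta)$. These pairs are therefore covered by $O(\delta^{-n/2})$ sets of diameter $\sqrt\delta/2$. If $\mathbf a$ is a gradient from one such set, then (8) gives $\delta/2\le\mathbf a\cdot(\mathbf x^i-\mathbf x^j)\le7\delta/2$ for all its indices $i<j$. Hence each set contains at most eight indices.

## 5 Conclusions

Convexity of the lower level does not reduce the discretization complexity of smooth ESIPs to that of smooth SIPs. One lower-level variable raises the worst-case exponent from at most $n/2$ to at least $(3n+1)/4$. With each further variable, the distance between our lower bound and the packing exponent $n$ is more than halved. For calm problems with one lower-level variable and two or three upper-level variables, the lower bounding procedure of [1] has the best possible worst-case exponent. Any improvement of that exponent must change the subproblems or use additional structure.

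Three cases remain open. For $r=1$, $n\ge4$, and data that are not definable, we only locate the exponent between $(3n+1)/4$ and $n-1/2$. For $2\le r<n$, we have no upper bound matching Theorem 3.1. Finally, the instance in that theorem has a nonsmooth objective, and we do not know whether the same lower bound on $N(\varepsilon)$ can hold for a smooth objective on a box.
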